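# Undecidability of Equilibrium Guarantees for Interconnections Between Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interconnection network design game of Moradi Shahrivar and Sundaram, each node of a network $G_1$ buys edges to a network $G_2$ in order to be close to the nodes on which it depends. Under full dependency, a node adjacent to all others in $G_2$ guarantees a pure Nash equilibrium for every $G_1$ and every set of players. We ask which other networks give this guarantee, and prove that the question is undecidable. This holds even when $G_2$ has diameter two, a dominating set of four nodes, and a node adjacent to all but an arbitrarily small fixed fraction of the nodes. It also holds when the players are required to be identical. As consequences, the size of the smallest population without an equilibrium has no computable bound in terms of $G_2$, and, if ZFC is consistent, some networks have a guarantee that ZFC cannot prove. The proof programs local labeling rules into the topology of $G_2$.

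## I. Introduction

Connections between infrastructure networks are often built by independent operators. A substation may pay for links into a sensor network, or a city for routes into a foreign transportation system, and each such link also benefits nearby operators. Strategic network formation [2], [3] studies the structures that result from these decisions. A first question is whether the operators can settle on any structure at all.

Moradi Shahrivar and Sundaram [1] modeled this situation as the *interconnection network design game* (INDG). The players are the nodes of a network $G_1$, each with its own edge cost and its own distance-based benefit from the nodes of a network $G_2$. Their main theorem concerns the case where every player depends on every node of $G_2$. It states that if $G_2$ has a hub adjacent to all other nodes, then a pure Nash equilibrium exists for every $G_1$ and all costs and benefits. The owner of such a network can thus promise an equilibrium without knowing who will connect to it. They left open the existence of equilibria for other networks $G_2$.

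A complete answer would characterize the networks that give this guarantee. In this paper, we show that no decidable characterization exists. From any Turing machine we construct a network $G_2$ of diameter two with a dominating set of four nodes. If the machine runs forever, every population of players has an equilibrium. If it halts, some population of identical players has none. Thus the guarantee is automatic for networks dominated by one node and undecidable for networks dominated by four. Each individual game is finite, and the utilities are exactly those of [1].

The proof has two parts. We first encode an arbitrary labeling rule of a certain local form in $G_2$. A player's purchase announces a label and tests the labels of its neighbors, and a violation starts a cycle of profitable deviations. The main difficulty is to ensure that players with unintended costs and benefits cannot create other cycles. We then construct a rule that can be satisfied on every graph exactly when the machine does not halt.

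## II. Definitions

All graphs are finite, simple and undirected. We write $d_G$ for distance in $G$. For a set $W$ of nodes, $N[W]$ consists of $W$ and all neighbors of its nodes. The set $W$ is *dominating* if $N[W]$ contains every node.

A *benefit function* is a nonincreasing map $b:\{1,2,\dots,\infty\}\to\mathbb R_{\ge0}$ with $b(\infty)=0$.

Turing machines are deterministic and have one two-way infinite tape. They start on a blank tape in a nonhalting state, and a halted configuration never changes. The set of machines that do not halt is $\Pi^0_1$-complete, that is, complete among the complements of recursively enumerable sets. In particular, it is not recursively enumerable.

## III. Interconnection Network Design Game

We use the game of [1] with full dependency throughout.

**Definition 1.** Let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$, with $V_1=\{x_1,\dots,x_n\}$ and $|V_2|=m$. Player $P_i$ is located at $x_i$ and has a benefit function $b_i$ and an edge cost $c_i>0$. Its action is a set $W_i\subseteq V_2$, to whose nodes it builds edges from $x_i$. If $G$ is the union of $G_1$, $G_2$ and all built edges, the utility of $P_i$ is
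$$u_i=\sum_{y\in V_2}b_i(d_G(x_i,y))-c_i|W_i|.$$
An *equilibrium* is a pure Nash equilibrium. The network $G_2$ is *safe* if an equilibrium exists for every $G_1$ and every choice of the $b_i$ and $c_i$.

In this terminology, [1, Theorem 2] says that every network with a dominating node is safe.

**Definition 2. Safe Network Problem.**
**INSTANCE:** A network $G_2$.
**QUESTION:** Is $G_2$ safe?

Our main result is the following.

**Theorem 1.** *Fix a rational $\varepsilon\in(0,1)$ and a benefit function $b$ such that $b(1),b(2),b(3)$ are rational and $b(2)>b(3)$. From a Turing machine $M$, one can compute a network $G_2$ and a rational cost $c>0$ with the following properties.*

1. *$G_2$ has diameter two, a dominating set of four nodes, and a node of degree at least $(1-\varepsilon)m$.*
2. *If $M$ does not halt, then $G_2$ is safe.*
3. *If $M$ halts, there is a connected $G_1$ of maximum degree at most $51$ for which the game with $b_i=b$ and $c_i=c$ for all $i$ has no equilibrium.*

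*Hence the Safe Network Problem is undecidable, and it remains so when only populations of identical players are considered.*

For example, one may take $b(d)=\delta^d$ with rational $\delta\in(0,1)$, as in the connections model [2]. The proof is completed in Section VI.

## IV. Characteristics of the Best Responses

### A. Networks of Diameter Two

For player $P_i$, define
$$w_i=b_i(2)-b_i(3)\ge0,\qquad \kappa_i=c_i-b_i(1)+b_i(2).$$
Let $U_i$ be the union of the actions of its neighbors in $G_1$. With neighborhoods taken in $G_2$, put
$$\nu(W,U)=|V_2\setminus(N[W]\cup U)|.$$
Given the other actions, the *loss* of $P_i$ from playing $W$ is $L_i(W)=m\,b_i(2)-u_i$.

**Lemma 1.** *If $G_2$ has diameter at most two, then*
$$L_i(W)\ge w_i\,\nu(W,U_i)+\kappa_i|W|,\tag{1}$$
*with equality when $W\ne\emptyset$.*

*Proof.* The nodes of $V_2$ at distance one from $x_i$ form $W$. Those at distance at most two form $N[W]\cup U_i$. All others are at distance at least three, and exactly three if $W\neq\emptyset$. ∎

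### B. Labeling Rules

The following is a restricted form of a locally checkable labeling [4], here on graphs of unbounded degree.

**Definition 3.** A *rule* $\Pi$ consists of:

- a finite set $\Sigma$ of labels;
- a set of *options* $(\sigma,S)$, with $\sigma\in\Sigma$ and $S\subseteq\Sigma\setminus\{\sigma\}$, including at least one *free option* with $S=\emptyset$;
- a family of nonempty *forbidden sets* $F\subseteq\Sigma$.

In a labeled graph, let $\Lambda(v)$ be the set of labels on the neighbors of $v$. The labeling is *valid* if, for every node $v$ with label $\sigma$, some option $(\sigma,S)$ satisfies $S\subseteq\Lambda(v)$, and $\Lambda(v)$ contains no forbidden set.

### C. The Network Associated with a Rule

Fix $\Pi$, and fix $b,\varepsilon$ as in Theorem 1. Put $w=b(2)-b(3)>0$. We construct a network $H_\Pi$ from four groups of nodes. It has only the edges listed below.

**Slot nodes.** The set $Y$ is the disjoint union of four slots:
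$$Y_1=\{y_S:S\subseteq\Sigma\cup\{\mathsf a,\mathsf a',\mathsf e,\mathsf e'\}\},$$
$$Y_2=\Sigma\cup\{\mathsf a,\mathsf e,\mathsf o\},\qquad Y_3=\{\mathsf a',\mathsf e',\mathsf o'\},\qquad Y_4=\{\mathsf z\}.$$
The slot $Y_1$ is a clique, and $y_S$ is adjacent to every node of $(Y_2\cup Y_3\cup Y_4)\setminus S$. A buyer of $y_S$ therefore relies on its neighbors to buy $S$. Write $h=y_\emptyset$.

A *selection of level $j$*, for $1\le j\le4$, consists of one node from each of $Y_1,\dots,Y_j$. The selections in the table are called *moves* and have the indicated values. Here $(\sigma,S)$ ranges over the options and $F$ over the forbidden sets. Every other selection has value $-1$.

| Move | Selection $X$ | $\operatorname{val}(X)$ |
|---|---|---|
| single | $\{h\}$ | 0 |
| quiet | $\{y_S,\sigma\}$, $\{y_S,\sigma,\mathsf o'\}$, $\{y_S,\sigma,\mathsf o',\mathsf z\}$ | 0 |
| $F$-alarm | $\{y_F,\mathsf a,\mathsf a'\}$ | 1 |
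| plain echo | $\{y_{\{\mathsf a,\mathsf a'\}},\mathsf e,\mathsf e'\}$ | 1 |
| $F$-echo | $\{y_{F\cup\{\mathsf a,\mathsf a'\}},\mathsf e,\mathsf e'\}$ | 2 |
| $F$-retreat | $\{y_{F\cup\{\mathsf e,\mathsf e'\}},\mathsf o,\mathsf o'\}$ | 2 |

A *free move* is a quiet move of a free option.

**Tuning nodes.** These nodes realize the values. Set $Y_5=\emptyset$, $\pi_4=0$, and
$$\pi_j=2+|Y_{j+1}|(\pi_{j+1}+1)\qquad(j=3,2,1).$$
For each selection $X$ of level $j$, put $p(X)=\pi_j-\operatorname{val}(X)$ and create
$$p(X)-\sum_{y\in Y_{j+1}}p(X\cup\{y\})\tag{2}$$
nodes, each adjacent to $(Y_1\cup\dots\cup Y_{j+1})\setminus X$. The number (2) is nonnegative, because values lie in $[-1,2]$ and are nonpositive at level four.

**Bulk nodes.** Let
$$(\beta_1,\beta_2,\beta_3,\beta_4)=(\lceil13/\varepsilon\rceil,5,4,3).$$
For each $j$, create $\beta_j$ *blocks* of $D$ nodes, all adjacent to every node of $Y_j$. The integer $D$ is chosen below.

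**Connectors.** A *part* is a block, a single slot node, or a single tuning node. For each pair of parts, create a connector adjacent to all nodes of both. The connectors form a clique and are also adjacent to all of $Y_1$.

The number $s$ of non-bulk nodes does not depend on $D$. Choose an integer $D$ and a cost $c$ with
$$D>\frac{4(s+1)\,b(2)}{w},\qquad c=b(1)-b(2)+3.5\,wD.\tag{3}$$
Since $w\le b(2)$, we have $D>4(s+1)$.

Let $B_j=\sum_{k>j}\beta_k$. Then $B_0\ge18$ and $(B_1,B_2,B_3,B_4)=(12,7,3,0)$. Put $\pi_0=0$ and
$$\nu_j=B_jD+\pi_j\qquad(0\le j\le4).$$
Finally, the *score* of a selection $X$ containing $y_S$, against a set $U$, is
$$\operatorname{sc}(X,U)=\operatorname{val}(X)-|S\setminus(U\cup X)|.$$
For every move, $S\cap X=\emptyset$.

**Lemma 2.** *The network $H_\Pi$ has the following properties.*

1. *If $U\subseteq Y$ and $X$ is a selection of level $j$, then $\nu(X,U)=\nu_j-\operatorname{sc}(X,U)$.*
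2. *If $U$ has no bulk node and $|W|=j\le4$, then $\nu(W,U)\ge B_jD$. If, in addition, $W$ is nonempty and is not a selection, then $\nu(W,U)\ge(B_j+1)D$.*
3. *We have $0\le\pi_j\le s$ for all $j$, and $\nu_{j-1}-2\nu_j+\nu_{j+1}\ge1$ for $j=1,2,3$.*
4. *$H_\Pi$ satisfies statement 1 of Theorem 1.*

*Proof.* 1) A tuning node created for $X'$ has no neighbor in $X$ exactly when $X\subseteq X'$. Summing (2) over all such $X'$ telescopes to $p(X)$. The set $N[X]$ also omits $B_jD$ bulk nodes and the slot nodes in $S\setminus X$. It contains every other node. Among the omitted nodes, only the slot nodes can belong to $U$.

2) The closed neighborhood of a node in $Y_k$ meets exactly the $\beta_k$ blocks attached to $Y_k$. That of a node outside $Y$ meets at most two blocks. Since $\beta_1>\dots>\beta_4>2$, the set $N[W]$ meets at most $\beta_1+\dots+\beta_j$ blocks. For $j\ge1$, equality requires $W$ to be a selection.

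3) Every level $j\ge1$ has a move of value zero, so $\pi_j$ counts a set of tuning nodes. The second difference is at least
$$(\beta_j-\beta_{j+1})D-2s\ge D-2s\ge1.$$

4) Any two non-connectors are adjacent to a common connector, and the connectors form a clique. Hence the diameter is two. By statement 1, a free move $X$ of level four has $\nu(X,\emptyset)=0$, so it is dominating. At most $12D+s<13D\le\varepsilon m$ nodes are not adjacent to $h$. ∎

## V. Nash Equilibria of INDG for Networks Built from Rules

We now show that the game on $H_\Pi$ enforces $\Pi$, and that no choice of players creates any other obstruction to equilibrium.

**Theorem 2.** *Let $G_2=H_\Pi$, and let $c$ be given by (3).*

1. *If every graph has a valid labeling, then $G_2$ is safe.*
2. *For any $G_1$, the game with $b_i=b$ and $c_i=c$ for all $i$ has an equilibrium if and only if $G_1$ has a valid labeling.*

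First consider arbitrary players. Following [1], call $P_i$ *low-cost* if $\kappa_i\le0$. Call a player *ordinary* if neither it nor any of its neighbors is low-cost. For an ordinary player, define
$$\psi_i(j)=w_i\nu_j+\kappa_i j\qquad(0\le j\le4),$$
and fix a minimizer $j_i$ of $\psi_i$ over $\{1,2,3,4\}$. The player is *light* if $j_i=1$, and *heavy* otherwise. By Lemma 2,
$$\psi_i(j-1)-2\psi_i(j)+\psi_i(j+1)\ge w_i\ge0\qquad(j=1,2,3).\tag{4}$$

**Proposition 1.** *If the subgraph of $G_1$ induced by the heavy players has a valid labeling, then the game has an equilibrium.*

*Proof.* Let each low-cost player buy all of $V_2$, and let every other non-ordinary player buy nothing. Their losses are $\kappa_i m$ and zero, respectively. By (1), these actions are optimal whatever the ordinary players do.

Fix a valid labeling of the heavy players. Each heavy player takes an option for its label that is satisfied by its neighbors' labels, and plays the corresponding quiet move of level $j_i$. Each light player will play $\{h\}$ or $\emptyset$. The first two steps below hold for any such choices.

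*Step 1: nonempty actions.* Let $P_i$ be ordinary. Then $U_i\subseteq Y$, and $U_i$ contains none of $\mathsf a,\mathsf a',\mathsf e,\mathsf e'$. Hence alarms have score at most one, and all other selections have score at most zero.

By Lemma 2, an action of size $j\in\{1,2,3,4\}$ that is not an alarm has loss at least $\psi_i(j)$. An action of size greater than four has loss greater than $4\kappa_i=\psi_i(4)$.

If $P_i$ is heavy, validity implies that $U_i$ contains no forbidden set. An alarm then has loss at least $\psi_i(3)$. If $P_i$ is light, $U_i$ may contain a forbidden set. However, $\psi_i(2)\ge\psi_i(1)$, so by (4) an alarm has loss at least
$$\psi_i(3)-w_i\ge\psi_i(1).$$

Thus every nonempty action has loss at least $\psi_i(j_i)$. This value is attained by the assigned move for a heavy player, and by $\{h\}$ for a light player.

*Step 2: heavy players.* Here $j_i\ge2$ and $\psi_i(j_i)\le\psi_i(1)$, so convexity gives $\psi_i(0)\ge\psi_i(1)$. The empty action has loss at least $\psi_i(0)$. Every heavy player is therefore playing a best response.

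*Step 3: light players.* We use the ordering by radius from the proof of [1, Theorem 2]. The utility $\bar u_i$ from playing $\{h\}$ does not depend on the choices of the other light players.

Since $G_2$ has diameter two, a shortest path to a node of $V_2$ need not return to $V_1$ after entering $V_2$. Hence, if $P_i$ buys nothing,
$$d_G(x_i,y)=\min_{k\ne i,\ y'\in W_k}\bigl(d_{G_1}(x_i,x_k)+1+d_{G_2}(y',y)\bigr).$$
Its utility is then a nonincreasing function $\phi_i(\delta)$ of the distance $\delta$ in $G_1$ to the nearest other light buyer, where $\delta=\infty$ if there is none.

If $\phi_i(\infty)\ge\bar u_i$, assign the empty action, which is always optimal. For each remaining light player, let $r_i$ be the largest $\delta\in\{1,\dots,n\}$ with $\phi_i(\delta)\ge\bar u_i$, or zero if no such $\delta$ exists. Process these players in nondecreasing order of $r_i$. Let $P_i$ buy $\{h\}$ exactly when no earlier light buyer lies within distance $r_i$.

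A player that abstains has a light buyer within its radius, so abstaining is optimal. If $P_i$ buys, no earlier light buyer is within its radius, and every later one, $P_k$, is at distance greater than $r_k\ge r_i$. So buying is optimal. ∎

**Proposition 2.** *If the game with $b_i=b$ and $c_i=c$ for all $i$ has an equilibrium, then $G_1$ has a valid labeling.*

*Proof.* Fix an equilibrium. All players have $\kappa_i=\kappa=3.5\,wD$.

*Step 1: no player buys a bulk node.* A bulk node $y$ satisfies $|N[y]|\le s+1$. If $y\in W_i$ and $|W_i|\ge2$, deleting $y$ lowers the loss by at least $\kappa-w(s+1)>0$.

Suppose that $W_i=\{y\}$. Comparison with the other singletons gives $|N[y']\setminus U_i|\le s+1$ for every $y'\in V_2$. Summing over a dominating set of four nodes gives $|V_2\setminus U_i|\le4(s+1)$. The empty action is then strictly better, since
$$L_i(\emptyset)\le4(s+1)b(2)<wD<\kappa\le L_i(\{y\}).$$

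*Step 2: every action is a move of level three.* The quantity $\nu(W,U)$ is nonincreasing in $U$. A free move of level three therefore has loss at most $w(13.5D+s)<14wD$.

By Step 1 and Lemma 2, actions of sizes $0,1,2,4$ have losses at least $18wD$, $15.5wD$, $14wD$, $14wD$, respectively. Larger actions have loss at least $17.5wD$. An action of size three that is not a selection has loss at least $14.5wD$.

Thus all actions are selections of level three. In particular, $U_i\subseteq Y$, and each player maximizes its score among these selections. A free move scores zero, so every chosen selection has nonnegative score and is a move.

*Step 3: every non-isolated player is quiet.* For a player $P_i$ and a forbidden set $F$, write $k=|F\setminus U_i|$. The $F$-alarm scores $1-k$.

If a player using the $F$-alarm had a neighbor using an alarm or an echo, it could score $2-k$ with the $F$-echo or the $F$-retreat, respectively. So it has no such neighbor.

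It follows that a player using an echo has no neighbor using an alarm. The plain echo then scores $-1$ and is beaten by a free move. The $F$-echo scores $-k$ and is beaten by the $F$-alarm. Hence nobody uses an echo. An $F$-retreat then also scores $-k$, so nobody uses a retreat.

A neighbor of a player using an alarm would therefore be quiet and score at most zero. But it could score one with the plain echo. Thus only isolated players can use alarms.

Every non-isolated player consequently uses a quiet move of score zero. Label it by the label in that move. Its option is satisfied, and its neighbors' labels contain no forbidden set, since otherwise an alarm would score one. Give each isolated node the label of a free option. This labeling is valid. ∎

*Proof of Theorem 2.* Statement 1 follows from Proposition 1. For the players in statement 2, the values of $\psi_i(j)/w$ for $j=1,2,3,4$ are
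$$15.5D+\pi_1,\qquad14D+\pi_2,\qquad13.5D+\pi_3,\qquad14D.$$
All these players are heavy, so Propositions 1 and 2 give the equivalence. ∎

**Example 1.** Let $\Sigma=\{0,1,2,3\}$. Take the options $(0,\emptyset)$ and $(\sigma,\{1,2,3\}\setminus\{\sigma\})$ for $\sigma=1,2,3$, and forbid $\{0\}$ and $\{1,2,3\}$. If every node of a graph lies in a triangle, its valid labelings are exactly its proper 3-colorings. Attaching a triangle to each node preserves 3-colorability. Hence, for this one fixed network $H_\Pi$ and identical players with parameters $(b,c)$, deciding whether $G_1$ admits an equilibrium is NP-complete.

## VI. Undecidability of the Equilibrium Guarantee

It remains to construct a rule that can be satisfied on every graph exactly when $M$ does not halt.

### A. Computations as Triangular Arrays

We use the standard simulation of a Turing machine by a trellis automaton (see [5] for this model). Given a finite set $Q$ and a map $f:Q\times Q\to Q$, define $f^*$ on nonempty words by $f^*(q)=q$ and
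$$f^*(q_1\cdots q_\ell)=f\bigl(f^*(q_1\cdots q_{\ell-1}),f^*(q_2\cdots q_\ell)\bigr).$$

**Lemma 3.** *From $M$, one can compute $Q$, $f$, two letters $\mathtt0,\mathtt1\in Q$, and a set $R\subseteq Q\setminus\{\mathtt0,\mathtt1\}$ such that $M$ halts if and only if $f^*(\omega)\in R$ for some nonempty word $\omega$ over $\{\mathtt0,\mathtt1\}$.*

*Proof.* Write configurations as two-way infinite words, marking the scanned symbol with the machine's state. One step of $M$ replaces each symbol by a function $\varphi$ of that symbol and its two neighbors. Define $\varphi$ arbitrarily on triples containing several heads.

An element of $Q$ has two components. The first is a symbol or a pair of symbols. On this component, $f$ maps symbols $\alpha,\beta$ to $(\alpha,\beta)$, maps pairs $(\alpha,\beta),(\beta,\gamma)$ to $\varphi(\alpha,\beta,\gamma)$, and is arbitrary otherwise. The letter $\mathtt0$ carries a blank, and $\mathtt1$ carries a blank marked with the initial state. By induction, a window of length $2t+1$ in the initial configuration evaluates to the symbol at its center at time $t$.

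The second component records the last letter of the word and its number of $\mathtt1$'s, capped at two. Both are determined by the second components of the two arguments of $f$. Let $R$ consist of the elements whose count is one and whose first component is a symbol marked with a halting state.

A word with exactly one $\mathtt1$ is a window of the initial configuration, so a value in $R$ implies halting. Conversely, suppose that $M$ halts at time $t$. The window of radius $t$ around the final head position contains the initial head position, and it evaluates to an element of $R$. ∎

### B. The Rule

The rule $\Pi_M$ makes a graph evaluate $f^*$ wherever it contains a correctly wired array. Nodes obtain their roles from their degrees. They can be exempted by certifying a nearby high degree or a wiring fault. Exempting nodes that certify a malformed input is a known device for locally checkable labelings; see, for example, [6].

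Put $\Delta=51$. There are thirteen *kinds*. Kind $0$ is *idle*. The others, numbered $1,\dots,12$ in any fixed way, are
$$\mathrm{gate}_k,\quad\mathrm{inner}_k,\quad\mathrm{base}_{k,\mathtt0},\quad\mathrm{base}_{k,\mathtt1}\qquad(k\in\mathbb Z_3).$$
We call $k$ the *class*. Inner and base nodes are *cells*, and $\mathrm{cell}_k$ denotes any cell kind of class $k$. A *tag* is a pair consisting of a kind and a color in $\{0,\dots,\Delta^9\}$. Every label has a tag.

**Passive labels.** A passive label consists of an idle tag, a *depth* in $\{0,1,2,3\}$, and an *index* in $\{1,\dots,\Delta+1\}$.

- At depth zero, its options are the pairs $(\sigma,S)$ in which $S$ consists of depth-one labels and includes all $\Delta+1$ indices.
- At depth $d>0$, its options are those in which $S$ consists of one label of depth $d-1$.

**Active labels.** An active label $\sigma$ consists of a tag and three further fields.

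1. A set $T(\sigma)$ of at most $\Delta$ tags, not containing its own. Its kind must be $\lfloor|T(\sigma)|/4\rfloor$.
2. A set of *claims*. Each claim is a sequence of one to five tags, beginning with its own.
3. A *content*. A base cell has its letter as content. An inner cell has content in $(Q\setminus R)\cup\{\bot,*\}$, where $\bot,*\notin Q$. All other kinds have content $\bot$.

An inner cell of class $k$ may have content $*$ only if two of its claims end in different tags and their kinds follow one of these patterns:

- **(E1)** Both are $(\mathrm{inner}_k,\mathrm{gate}_k,\mathrm{cell}_{k'})$, for the same $k'\in\{k-1,k+1\}$.
- **(E2)** One is $(\mathrm{inner}_k,\mathrm{gate}_k,\mathrm{inner}_{k-1},\mathrm{gate}_{k-1},\mathrm{cell}_k)$, and the other is $(\mathrm{inner}_k,\mathrm{gate}_k,\mathrm{inner}_{k+1},\mathrm{gate}_{k+1},\mathrm{cell}_k)$.

For active $\sigma$, the pair $(\sigma,S)$ is an option when two conditions hold. The set of tags occurring in $S$ is $T(\sigma)$. Also, each claim of $\sigma$ with at least two tags becomes a claim of some label in $S$ when its first tag is deleted.

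Every option has $\sigma\notin S$. An active label with $T(\sigma)=\emptyset$ and no claims gives a free option. By induction on length, every claim in a valid labeling is the tag sequence of an actual walk from its node.

**Forbidden sets.** A set $F$ of labels is forbidden in either of the following cases.

- **(F1)** It contains an active label, and every tag common to all sets $T(\sigma)$, for active $\sigma\in F$, is the tag of some label in $F$.
- **(F2)** For some $k$, it contains active labels $\sigma_-,\sigma_+,\sigma_0$ whose sets $T$ share a tag of kind $\mathrm{gate}_k$, and the following hold:
  - $\sigma_-$ and $\sigma_+$ are cells of classes $k-1$ and $k+1$, both base or both inner, with contents $q_-,q_+\in Q$;
  - $\sigma_0$ has kind $\mathrm{inner}_k$, and its content is neither $*$ nor $f(q_-,q_+)$.

This is a finite rule, computable from $M$.

### C. Existence of Valid Labelings

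Once kinds are assigned to the nodes of a graph, call an inner cell *faulty* if two walks from it follow (E1) or (E2) and end at different nodes. In a valid labeling, only faulty cells can have content $*$.

**Proposition 3.** *If $M$ does not halt, every graph has a valid labeling for $\Pi_M$.*

*Proof.* Let $G$ be a graph, and let $G^-$ be the subgraph induced by its nodes of degree at most $\Delta$. Color $G^-$ greedily with $1,\dots,\Delta^9$ so that distinct nodes within distance eight in $G^-$ have different colors. Give all other nodes color zero.

*Passive nodes.* Choose a maximal set $Z$ of nodes of degree greater than $\Delta$ with pairwise distances at least three in $G$. Make every node within distance three of $Z$ passive, with its distance to $Z$ as depth. The nodes of $Z$ have disjoint neighborhoods, so we can assign indices such that each of them sees all $\Delta+1$. Every passive node then has a satisfied option.

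By maximality, every node of degree greater than $\Delta$ is within distance two of $Z$. Hence all remaining nodes, and all their neighbors, belong to $G^-$.

*Active nodes.* Make each remaining node $v$ active, with kind $\lfloor\deg_G(v)/4\rfloor$. Let its set $T$ be the set of its neighbors' tags. These tags are distinct and differ from its own, so $|T|=\deg_G(v)$. Let $v$ claim the tag sequences of all walks of length at most four that start at $v$ and use only active nodes. Then $S=\Lambda(v)$ meets both conditions for an option.

The endpoints of two walks witnessing a fault are within distance eight in $G^-$, so they have different tags. We may therefore give content $*$ to every faulty cell.

*Remaining contents.* Define *good* cells inductively. Every base cell is good. A nonfaulty inner cell $v$ of class $k$ is good if some gate of class $k$ is adjacent to $v$ and to good cells of classes $k-1$ and $k+1$ that are both base or both inner. Denote these two cells by $\lambda(v)$ and $\rho(v)$. They are unique, because $v$ has no fault of type (E1). If they are inner, the absence of a fault of type (E2) gives
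$$\rho(\lambda(v))=\lambda(\rho(v)).\tag{5}$$

We assign a word $\omega(v)$ to each good cell. A base cell receives its letter. For an inner cell, we require that deleting the last letter of $\omega(v)$ gives $\omega(\lambda(v))$, and that deleting the first gives $\omega(\rho(v))$. If $\lambda(v)$ and $\rho(v)$ are base cells, concatenate their letters. Otherwise, by induction and (5), $\omega(\lambda(v))$ without its first letter equals $\omega(\rho(v))$ without its last. The required word again exists.

Give each good cell the content $f^*(\omega(v))$, which lies outside $R$ by Lemma 3. Give content $\bot$ to all remaining active nodes.

*Forbidden sets.* Let $F\subseteq\Lambda(u)$ contain an active label. Then $u\in G^-$. The tag of $u$ belongs to the set $T$ of every active neighbor, and no neighbor has this tag. So (F1) fails.

Suppose that (F2) holds for the labels of neighbors $v_-,v_+,v_0$ of $u$. Each of these three nodes is adjacent to a node with the shared gate tag. Those gate nodes are within distance four of one another in $G^-$, so they coincide. The cells $v_-$ and $v_+$ are good, since their contents lie in $Q$. The cell $v_0$ is not faulty, since its content is not $*$. Thus $v_0$ is good, with $\lambda(v_0)=v_-$ and $\rho(v_0)=v_+$. Its content is then $f(q_-,q_+)$, a contradiction. ∎

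For the converse, we must prevent a labeling from ignoring edges or understating degrees. Attached cliques prevent both.

**Proposition 4.** *If $M$ halts, some connected graph of maximum degree at most $51$ has no valid labeling for $\Pi_M$.*

*Proof.* Choose $\omega=\omega_1\cdots\omega_\ell$ with $f^*(\omega)\in R$. Then $\ell\ge2$. We build an array with intended kinds as follows.

For $1\le i\le j\le\ell$, create a cell $[i,j]$ of class $i+j\bmod3$. It is a base cell with letter $\omega_i$ if $i=j$, and is inner otherwise. For $i<j$, create a gate $g_{ij}$ of the same class, adjacent to $[i,j]$, $[i,j-1]$ and $[i+1,j]$. Every node of this connected array has at most three neighbors, and they have different classes.

To each array node of intended kind $\tau\in\{1,\dots,12\}$, attach $4\tau$ new nodes that form a clique with it. The resulting graph has maximum degree at most $51$. Suppose that it has a valid labeling.

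*All labels are active.* From a passive label, the options lead to a node of depth zero. Such a node needs at least $52$ neighbors.

*All kinds are as intended.* Each node $u$ has a neighbor $u'$ among the new nodes of its clique. Every neighbor of $u'$ is either $u$ or a neighbor of $u$. Since $\Lambda(u)$ does not satisfy (F1), some tag $\theta$ belongs to the set $T$ of every neighbor of $u$, but is carried by no neighbor of $u$. The option at $u'$ shows that some neighbor of $u'$ carries $\theta$. That node must be $u$.

Consequently, adjacent nodes have different tags, and each node's set $T$ is exactly the set of its neighbors' tags. In the clique of an array node of intended kind $\tau$, every node thus has
$$4\tau\le|T|\le4\tau+3.$$
So every node of that clique has kind $\tau$.

*The array evaluates $f^*$.* Clique edges join nodes of equal kind, so walks alternating between cells and gates do not use them. Within the array, a walk is determined by its starting node and its sequence of classes. This excludes faults of type (E1). The two walks of type (E2) from $[i,j]$, when they exist, both end at $[i+1,j-1]$. Hence no array cell has content $*$.

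The three cells adjacent to $g_{ij}$ all have its tag in their sets $T$. Since (F2) fails at $g_{ij}$, induction on $j-i$ shows that $[i,j]$ has content $f^*(\omega_i\cdots\omega_j)$. The cell $[1,\ell]$ therefore has content in $R$, which no label permits. ∎

*Proof of Theorem 1.* Take $G_2=H_{\Pi_M}$ and the cost $c$ in (3). Both are computable from $M$. Statement 1 follows from Lemma 2. Statements 2 and 3 follow from Theorem 2, together with Propositions 3 and 4, respectively. ∎

### D. Consequences

**Corollary 1.** *The following hold under full dependency, even among networks of diameter two with a dominating set of four nodes.*

1. *The Safe Network Problem is $\Pi^0_1$-complete.*
2. *There is no computable function $K$ such that every unsafe network on $m$ nodes has a game without an equilibrium with at most $K(m)$ players.*
3. *If ZFC is consistent, there is a safe network whose safety is not provable in ZFC.*

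*Proof.* Fix $G_1$ and $G_2$. The utilities are integer linear forms in the finitely many parameters $c_i,b_i(1),\dots,b_i(n+m-1)$. Nonexistence of an equilibrium says that every action profile has an improving deviation, which is a finite Boolean combination of linear inequalities. We can therefore decide whether some admissible parameters give nonexistence. If they do, rational parameters also do.

Enumerating all $G_1$ shows that the unsafe networks are recursively enumerable. Together with Theorem 1, this proves statement 1. A computable bound $K$ would make the enumeration finite and decide safety, which proves statement 2.

A rational counterexample can be verified in ZFC. If ZFC is consistent, it therefore proves safety only for safe networks. If it proved safety for every safe network of the form $H_{\Pi_M}$, enumerating its proofs would enumerate exactly the nonhalting machines. This is impossible. ∎

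## VII. Related Network Design Problems

The closest work is [1], which introduced the game, proved that best responses are NP-hard to compute, and established the guarantee for networks with a hub. Proposition 1 uses its treatment of low-cost players and its ordering of players by radius. A related game between edge and fog computing networks was studied in [7], with a focus on the price of anarchy.

For bounded budget connection games, Laoutaris et al. [8] showed that pure equilibria can fail to exist and that existence is NP-hard to decide. For public goods games, Papadimitriou and Peng [9] and Gilboa [10] classified broad families of best response patterns by the complexity of deciding existence. The decision problems in these works take one finite game as input. The Safe Network Problem concerns all games that can be played on a given network. It also differs from undecidable equilibrium problems for games of infinite duration [11], since each game here is finite and is played once.

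Naor and Stockmeyer [4] introduced locally checkable labelings and used Turing machine computations to show that constant-time solvability is undecidable. Brandt et al. [12] proved a related result for the distributed complexity of problems on grids. Hirvonen et al. [13] treated equilibria of graphical games as locally verifiable labelings. Our use of computation arrays follows this literature. The additional task here is to realize the constraints when only the topology of $G_2$ and one common edge cost can be designed, while retaining existence for all other costs and benefits.

## VIII. Conclusion

Under full dependency, no algorithm recognizes the networks that guarantee a pure Nash equilibrium in the interconnection network design game. The hub condition of [1] therefore cannot be extended to a decidable necessary and sufficient condition. Moreover, any recursively enumerable family of safe networks omits some safe networks. Undecidability persists for identical players and for networks of diameter two dominated by four nodes.

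We do not know whether safety is decidable for networks dominated by two or three nodes. Our networks contain large cliques, so the question also remains open here for sparse families such as trees and planar networks.

## References

[1] E. Moradi Shahrivar and S. Sundaram, "The game-theoretic formation of interconnections between networks," arXiv:1605.06821, 2016.

[2] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *Journal of Economic Theory*, vol. 71, 1996.

[3] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *Proc. PODC*, 2003.

[4] M. Naor and L. Stockmeyer, "What can be computed locally?" *SIAM Journal on Computing*, vol. 24, 1995.

[5] K. Culik II, J. Gruska, and A. Salomaa, "Systolic trellis automata," Parts I and II, *International Journal of Computer Mathematics*, vols. 15–16, 1984.

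[6] A. Balliu, J. Hirvonen, J. H. Korhonen, T. Lempiäinen, D. Olivetti, and J. Suomela, "New classes of distributed time complexity," in *Proc. STOC*, 2018.

[7] R. Xu, A. Faragó, and J. P. Jue, "Job edge-fog interconnection network creation game in Internet of Things," arXiv:1905.01443, 2019.

[8] N. Laoutaris, L. J. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng, "Bounded budget connection (BBC) games or how to make friends and influence people, on a budget," arXiv:0806.1727, 2008.

[9] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *Games and Economic Behavior*, vol. 139, 2023.

[10] M. Gilboa, "A characterization of complexity in public goods games," arXiv:2301.11580, 2023.

[11] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Logical Methods in Computer Science*, vol. 7, 2011.

[12] S. Brandt et al., "LCL problems on grids," arXiv:1702.05456, 2017.

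[13] J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid, "Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory," arXiv:2102.13457, 2021.
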